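\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Minimax Optimality of the Sign Test\\
for Paired Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a paired experiment, the scale of the measurements may change greatly from
one pair to the next. Zhang, Razaviyayn and Tse described such data by Gaussian
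distributions with unknown pair-specific parameters, and proved that the
one-sided sign test has the largest worst-case power among all tests of its
level. We give a short, self-contained proof of their theorem. The idea is to
draw the unknown scales as a product of magnitudes of independent samples. This
produces many null and alternative observations of exactly the same magnitude,
and it only remains to count their signs. The proof needs no discretization,
density computation or invariance theorem. It also shows that the two-sided sign
test is exactly maximin, and it applies to non-Gaussian differences with
arbitrary tails.
\end{abstract}

\section{INTRODUCTION}

Many experiments measure each of $n$ individuals twice, say before and after a
treatment, and ask whether the second measurement $X_i^B$ tends to exceed the
first measurement $X_i^A$. When the individuals are heterogeneous, each
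difference $Y_i=X_i^B-X_i^A$ has its own unknown scale. The sign test deals with
this by counting the positive differences and discarding everything else. One
may hope to do better when the data are known to be Gaussian. Zhang, Razaviyayn
and Tse \cite[Theorem~3]{ZRT} showed that this is impossible in the worst case
over the nuisance parameters: the one-sided sign test is maximin among all Borel
tests.

\medskip\noindent\textbf{Contributions.}
We give a simpler proof of this theorem, for every sample size, level and effect
size, and against all randomized Borel tests of the full data. The difficulty in
the theorem is to show that the magnitudes $|Y_i|$ are of no use. We do this
with an exact identity, equation~\eqref{eq:identity} below, followed by the law
of large numbers on the finite set of sign patterns.

The same proof covers the two-sided case, where it removes the additive term
$\frac{\alpha}{2}e^{-n\delta^2/2}$ from the near-optimality bound of
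\cite[Theorem~8]{ZRT}.

\medskip\noindent\textbf{Related works.}
The proof in \cite{ZRT} first treats tests that are constant on the boxes of a
geometric grid, and then approximates an arbitrary test by these. We keep its
opening observation, that one may set $X_i^A=0$, and replace the rest. After
that observation, the one-sided result and the exact two-sided result can also
be deduced from the Hunt--Stein theorem \cite[Theorem~8.5.1]{LR}; see
\cite[Section~5.3]{Orbanz} for a recent account. That deduction leaves the
difficulty inside the cited theorem, which we do not use.

Our ingredients have classical sources. Bounding the worst-case power by
randomizing the nuisance parameters is the method of least favorable
distributions \cite[Section~8.1]{LR}, and our last step is the usual
Neyman--Pearson comparison \cite[Section~3.2]{LR}. The symmetry among the
i.i.d.\ factors of a commutative product is familiar from probabilistic proofs
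of the Choquet--Deny theorem \cite{CD}, such as \cite{SZ}. Random walks are also
a known source of nearly invariant measures on amenable groups
\cite{Rosenblatt,KV}. What we add is the coupling of the two hypotheses through
a single product, which we have not seen used for this problem.

\medskip
Sec.~\ref{sec:form} recalls the model. Sec.~\ref{sec:opt} contains the complete
proofs, and ends with a comparison with the other approaches.

\section{PROBLEM FORMULATION}\label{sec:form}

We use the model of \cite{ZRT}. The $2n$ observations are independent, with
\begin{equation}\label{eq:model}
X_i^A\sim\mathcal N(\nu_i,\rho_i\mu_i^2),\qquad
X_i^B\sim\mathcal N\big(\nu_i+\delta\mu_i,(1-\rho_i)\mu_i^2\big),\qquad
i=1,\dots,n.
\end{equation}
The nuisance parameter $\gamma$ consists of all the $\nu_i\in\R$, $\mu_i>0$ and
$\rho_i\in[0,1]$. A Gaussian of variance zero is a point mass. The differences
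$Y_i\sim\mathcal N(\delta\mu_i,\mu_i^2)$ are independent, and each is positive
with probability $\Phi(\delta)$, where $\Phi$ is the standard normal
distribution function.

The null hypothesis is $\delta=0$. The one-sided alternative fixes a value
$\delta\ge0$. The two-sided alternative fixes $|\delta|$ and includes the sign
of $\delta$, which is common to all pairs, in $\gamma$. In both cases we put
$\theta=\Phi(|\delta|)\in[\frac12,1)$ for this fixed value.

A test is a Borel function $\phi:\R^n\times\R^n\to[0,1]$, which gives the
probability of rejection at the data $(\bX^A,\bX^B)$. Write $\E_{0,\gamma}$ and
$\E_{1,\gamma}$ for expectation under the null and the alternative. The test has
level $\alpha\in[0,1]$ if $\sup_\gamma\E_{0,\gamma}[\phi]\le\alpha$, and its
worst-case power is
\[
\beta(\phi)=\inf_\gamma\E_{1,\gamma}[\phi].
\]
A level-$\alpha$ test is \emph{maximin} if it maximizes $\beta$ among all
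level-$\alpha$ tests.

For vectors, the product $\circ$, the absolute value, the sign and inequalities
are taken coordinatewise. We write $\mathbf 1=(1,\dots,1)$ and
$a_+=\max(a,0)$. Sums over $\bs$ run over $\{-1,1\}^n$, and $w(\bs)$ is the
number of positive coordinates of $\bs$.

\section{OPTIMALITY OF THE SIGN TEST}\label{sec:opt}

Let $W=\sum_i\ind_{\{Y_i>0\}}$. The sign test $\phi^S$ is
\begin{align}
\text{one-sided:}\quad&\ind_{\{W>c\}}+r\,\ind_{\{W=c\}},\label{eq:one}\\
\text{two-sided:}\quad&\ind_{\{|W-n/2|>c\}}+r\,\ind_{\{|W-n/2|=c\}}.
\label{eq:two}
\end{align}
In each case $c\ge0$ and $r\in[0,1]$ are chosen so that the expectation equals
$\alpha$ when $W\sim\mathrm{Bin}(n,\frac12)$. We write $\phi^S(\bs)$ for the
value of the test when $\sgn\bY=\bs$. The law of $W$ depends only on $\delta$,
and \eqref{eq:two} is unchanged by $W\mapsto n-W$. Hence, in both cases, the
sign test has level $\alpha$ and its power is the same for all $\gamma$.

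\subsection{One-sided Case}

\begin{thm}[{\cite[Theorem~3]{ZRT}}]\label{thm:one}
For every $n\ge1$, $\alpha\in[0,1]$ and $\delta\ge0$, the one-sided sign test
\eqref{eq:one} is maximin among all Borel tests $\phi(\bX^A,\bX^B)$ of level
$\alpha$.
\end{thm}

Here is the idea for $n=1$. Draw $N$ null samples and $N$ alternative samples,
and let $R$ be the product of all their absolute values. Now attach to $R$ the
sign of any one sample. The result is that sample multiplied by an independent
positive scale, so it is a legitimate observation from the same hypothesis. We
obtain $2N$ observations of the same magnitude $R$, and a test can tell them
apart only by their signs.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\phi$ have level $\alpha$, and put $\beta=\beta(\phi)$.

\smallskip\noindent\textbf{Step 1:}
Let $g(\mathbf y)=\phi(\mathbf 0,\mathbf y)$,
$\bU\sim\mathcal N(\mathbf 0,I_n)$ and $\bV\sim\mathcal N(\delta\mathbf 1,I_n)$.
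When all $\nu_i=\rho_i=0$ in \eqref{eq:model}, the data are distributed as
$(\mathbf 0,\bm\mu\circ\bU)$ under the null and as $(\mathbf 0,\bm\mu\circ\bV)$
under the alternative. Therefore
\begin{equation}\label{eq:scales}
\E[g(\bm\mu\circ\bU)]\le\alpha
\quad\text{and}\quad
\E[g(\bm\mu\circ\bV)]\ge\beta
\qquad\text{for all }\bm\mu>0.
\end{equation}

\smallskip\noindent\textbf{Step 2:}
We remove the magnitudes with the following lemma, which is proved just below.

\begin{lem}\label{lem:signs}
Let $\bU,\bV$ be any random vectors in $\R^n$ with almost surely nonzero
coordinates, and let $p(\bs)=\Prob(\sgn\bU=\bs)$ and
$q(\bs)=\Prob(\sgn\bV=\bs)$. If a Borel function $g:\R^n\to[0,1]$ satisfies
\eqref{eq:scales}, then for every $\lambda\ge0$,
\[
\beta-\lambda\alpha\le\sum_{\bs}\big(q(\bs)-\lambda p(\bs)\big)_+ .
\]
\end{lem}

\noindent\textbf{Step 3:}
In our case $p(\bs)=2^{-n}$, while
$q(\bs)=\theta^{w(\bs)}(1-\theta)^{n-w(\bs)}$ is nondecreasing in $w(\bs)$. Take
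$\lambda=2^n\theta^c(1-\theta)^{n-c}$. Then $\phi^S=1$ wherever $q>\lambda p$,
and $\phi^S=0$ wherever $q<\lambda p$. So Lemma~\ref{lem:signs} reads
\begin{equation}\label{eq:np}
\beta-\lambda\alpha
\le\sum_{\bs}\big(q(\bs)-\lambda p(\bs)\big)\phi^S(\bs)
=\beta(\phi^S)-\lambda\alpha .
\end{equation}
Thus $\beta\le\beta(\phi^S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $\bU_1,\bU_2,\dots$ be copies of $\bU$ and $\bV_1,\bV_2,\dots$ be copies of
$\bV$, all independent. For $N\ge1$, put
\[
\bR=|\bU_1|\circ\cdots\circ|\bU_N|\circ|\bV_1|\circ\cdots\circ|\bV_N|.
\]
For each $j\le N$,
\begin{equation}\label{eq:identity}
\bR\circ\sgn\bU_j=\bM_j\circ\bU_j,
\end{equation}
where $\bM_j$ is the product of the $2N-1$ factors other than $|\bU_j|$. Since
$\bM_j$ is almost surely positive and is independent of $\bU_j$, we may
condition on it and apply \eqref{eq:scales}. The same reasoning applies to
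$\bV_j$, so
\[
\E[g(\bR\circ\sgn\bU_j)]\le\alpha,\qquad
\E[g(\bR\circ\sgn\bV_j)]\ge\beta .
\]
Let $p_N(\bs)$ and $q_N(\bs)$ be the fractions of indices $j\le N$ with
$\sgn\bU_j=\bs$ and with $\sgn\bV_j=\bs$, respectively. Averaging over $j$, and
then using $0\le g\le1$ pointwise, gives
\[
\beta-\lambda\alpha
\le\E\sum_{\bs}\big(q_N(\bs)-\lambda p_N(\bs)\big)\,g(\bR\circ\bs)
\le\E\sum_{\bs}\big(q_N(\bs)-\lambda p_N(\bs)\big)_+ .
\]
As $N\to\infty$, the law of large numbers gives $p_N\to p$ and $q_N\to q$ almost
surely. The last sum lies in $[0,1]$, so its expectation tends to
$\sum_{\bs}(q(\bs)-\lambda p(\bs))_+$.
\end{proof}

\begin{remark}
Normality entered only through \eqref{eq:scales} and the laws of the signs.
Suppose that the null and the alternative are any two nonempty families of laws
of $\bY$, each closed under $\bY\mapsto\bm\mu\circ\bY$ for all $\bm\mu>0$.
Suppose also that the coordinates are almost surely nonzero and have independent
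signs, positive with probability $\frac12$ under the null and
$\theta\in[\frac12,1)$ under the alternative. Choose the law of $\bU$ from the
first family and that of $\bV$ from the second. Then Steps 2 and 3 show that the
sign test is maximin among Borel tests of $\bY$. It is conjectured in
\cite[Remark~9]{ZRT} that location-scale invariance together with sub-Gaussian
tails is sufficient for optimality. For tests of the differences, scale
invariance alone therefore suffices.
\end{remark}

\subsection{Two-sided Case}

For the two-sided alternative, we only have to change the choice of $\bV$.

\begin{thm}\label{thm:two}
For every $n\ge1$, $\alpha\in[0,1]$ and $|\delta|\ge0$, the two-sided sign test
\eqref{eq:two} is maximin against the two-sided alternative among all Borel
tests $\phi(\bX^A,\bX^B)$ of level $\alpha$.
\end{thm}

\begin{proof}
Given a level-$\alpha$ test $\phi$, define $\beta$, $g$ and $\bU$ as before. Let
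the law of $\bV$ be the equal mixture of $\mathcal N(|\delta|\mathbf 1,I_n)$ and
$\mathcal N(-|\delta|\mathbf 1,I_n)$. The power of $\phi$ is at least $\beta$
for both signs of $\delta$, so \eqref{eq:scales} holds. Again $p(\bs)=2^{-n}$,
and with $w=w(\bs)$,
\[
q(\bs)=\tfrac12\big[\theta^w(1-\theta)^{n-w}+\theta^{n-w}(1-\theta)^w\big]
=h(|w-n/2|),
\]
where
\[
h(t)=[\theta(1-\theta)]^{n/2}\cosh\Big(t\log\frac{\theta}{1-\theta}\Big)
\]
is nondecreasing for $t\ge0$. Take $\lambda=2^nh(c)$. Then the test
\eqref{eq:two} equals $1$ wherever $q>\lambda p$ and $0$ wherever $q<\lambda p$.
Its power is the same for both signs of $\delta$, so
$\sum_{\bs}q(\bs)\phi^S(\bs)=\beta(\phi^S)$. Lemma~\ref{lem:signs} now gives
\eqref{eq:np}, and hence $\beta\le\beta(\phi^S)$.
\end{proof}

\subsection{Comparison with Other Proofs}

Every proof we know contains a version of Steps 1 and 3. The proofs differ in
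how they remove the magnitudes, which is the task of Lemma~\ref{lem:signs}.

In \cite{ZRT} this is done by Lemmas 5 and 6. The first truncates sums over the
boxes of a grid, averages over shifts of the grid, counts boundary terms, and
passes the truncation limit through a supremum and an infimum. The second
refines the grid and controls the error uniformly in $\bm\mu$.

The Hunt--Stein theorem applies because the sign vector is a maximal invariant
of $\bY$ under the group $\R_{>0}^n$. Its proof averages a test over
asymptotically invariant distributions on the group, extracts a weak$^*$
convergent subsequence, and shows that the limit is almost invariant. One must
also construct those distributions, and replace the almost invariant test by an
invariant one.

The shortest alternative known to us strips that argument down to the
log-uniform priors on $[1/k,k]^n$, which appear for $n=1$ as a heuristic in
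\cite[Section~3.1]{ZRT}. This avoids compactness. It still requires an estimate
of how far the prior moves in total variation when it is multiplied by a fixed
vector. The estimate is not uniform in that vector, so it must then be
integrated against the noise under each hypothesis.

Lemma~\ref{lem:signs} needs no approximate invariance at all. The identity
\eqref{eq:identity} is exact for every $N$, and both the test and the magnitudes
have left the inequality before the limit is taken. That limit concerns only the
frequencies of $2^n$ sign patterns.

\end{document}
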